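# Majority versus tractability in Horn and Krom belief merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief merging is studied within the Horn and Krom fragments largely because reasoning in them is easy. We ask whether rational merging can be easy there too. The *majority threshold* $N(n)$ of an operator is the number of identical sources that always suffices to outvote a single source over $n$ atoms. For the sum of Hamming distances it is at most $n+1$. Consider any operator that satisfies the postulates (IC0)–(IC3) and (IC5)–(IC8) on formulas that are both Horn and Krom. We prove that if this operator, or any of its refinements, can be computed within Horn or Krom in polynomial time, then $N(n)>2^{n^{1/10}}$ for infinitely many $n$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. No distance, symmetry or representation by preorders is assumed. Under the same complexity assumption, no such operator approximates the sum of Hamming distances within a factor polynomial in $n$, although a factor of two is achievable on these formulas without the postulates. For Horn, the lower bound is optimal up to the exponent of $n$.

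## 1 Introduction

A merging operator turns the possibly conflicting beliefs of several sources into one consistent base that obeys an integrity constraint. The usual standard of rationality for this task is given by the postulates (IC0)–(IC8) of Konieczny and Pino Pérez (2002). They also distinguish two families of operators. *Majority* operators, such as sums of distances, let sufficiently many agreeing sources have their way. *Arbitration* operators, such as GMax, attend first to the least satisfied source.

Creignou, Papini, Rümmele and Woltran (2014) initiated the study of merging within fragments of propositional logic. They gave two reasons for doing so:

- users who supply rules want rules in return;
- an agent who stores beliefs in a tractable fragment wants to reach collective decisions efficiently.

They adapt a given operator to a fragment by *refining* it, as had been done for revision (Creignou et al. 2012). They determine which postulates survive and leave the complexity of refined operators for future work. Haret, Rümmele and Woltran (2017) later gave a representation theorem for Horn merging and constructed Horn operators satisfying all the postulates. For Horn, this meets the first of the two aims.

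The second aim has been examined through particular operators. Dalal's revision, which is Hamming merging of a single base, is intractable for Horn formulas (Eiter and Gottlob 1992). It remains so for formulas that are both Horn and Krom (Creignou, Pichler and Woltran 2018). Konieczny, Lang and Marquis (2004) determine the complexity of many distance-based operators. In judgment aggregation, where every source is a single model of the constraint, the Hamming sum is tractable for Krom constraints and hard for Horn constraints (de Haan 2018). These results leave open whether a better distance, a better refinement or an entirely different construction could make majority merging efficient.

We show that any such attempt must sometimes let one source withstand an exponential number of opponents, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Our contributions are as follows.

- We introduce the majority threshold $N(n)$, a quantitative form of the majority postulate. We prove that an operator satisfying (IC0)–(IC3) and (IC5)–(IC8), with $N(n)\le 2^{n^{1/10}}$ for all large $n$, has no polynomial-time refinement for Horn or Krom unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same holds for finding a single model of the result (Theorem 1).
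- We deduce that, under the same assumption, the postulates destroy approximability. On formulas that are both Horn and Krom, the Hamming sum can be efficiently approximated within a factor of two. No efficient operator satisfying these postulates achieves a factor of $2^{n^{1/11}}$ (Corollary 2).
- We show that a hypothesis on the threshold is needed. Horn has a polynomial-time operator satisfying all the postulates with threshold $2^{O(n^2)}$, and both fragments have polynomial-time arbitration operators (Section 5).

The proof first extracts additive costs from the postulates, by a device familiar from scoring rules (Young 1975; Myerson 1995). The difficulty is that the cost of violating a base may depend arbitrarily on the entire interpretation, over an exponential range. We show that every such system of costs has a part on which it can distinguish large independent sets of a graph from small ones. This step uses the expectation-threshold theorem of Park and Pham (2024). That an axiomatic requirement can destroy approximability was shown for truthful mechanisms by Papadimitriou, Schapira and Singer (2008), by different methods.

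## 2 Preliminaries

**Propositional Logic.** Let $\mathcal L$ be the propositional language over a finite alphabet. An interpretation is viewed as a set of atoms or as a bit-vector, and $\mathrm{Mod}(\varphi)$ is the set of models of $\varphi$.

The fragment $\mathcal L_{\rm Horn}$ consists of the conjunctions of clauses with at most one positive literal. The fragment $\mathcal L_{\rm Krom}$ consists of the conjunctions of clauses with at most two literals. They define exactly the sets of interpretations closed under intersection and under ternary majority, respectively. Their common part $\mathcal L_{\rm HK}$ has the clauses
$$x,\qquad \neg x,\qquad x\to x',\qquad \neg x\vee\neg x'.$$

A *base* is a finite set of formulas, identified with its conjunction. A *profile* is a non-empty finite multiset of consistent bases. We write $\sqcup$ for multiset union, $E^a$ for the union of $a$ copies of $E$, and $[n]$ for $\{1,\dots,n\}$. A base also stands for the profile containing only that base.

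**Merging Operators.** An *operator on* $\mathcal L'\subseteq\mathcal L$ maps a profile $E$ and a constraint $\mu$, both from $\mathcal L'$, to a base $\Delta_\mu(E)$. This base need not be in $\mathcal L'$. An operator is specified for every alphabet size, and no relation between different sizes is assumed. It satisfies a postulate *on* $\mathcal L'$ if the postulate holds for all inputs from $\mathcal L'$.

| | |
|---|---|
| (IC0) | $\Delta_\mu(E)\models\mu$ |
| (IC1) | If $\mu$ is consistent, so is $\Delta_\mu(E)$ |
| (IC2) | If $\bigwedge E\wedge\mu$ is consistent, then $\Delta_\mu(E)\equiv\bigwedge E\wedge\mu$ |
| (IC3) | If $E_1\equiv E_2$ and $\mu_1\equiv\mu_2$, then $\Delta_{\mu_1}(E_1)\equiv\Delta_{\mu_2}(E_2)$ |
| (IC4) | If $K_1\models\mu$ and $K_2\models\mu$, then $\Delta_\mu(K_1\sqcup K_2)$ is consistent with both bases or with neither |
| (IC5) | $\Delta_\mu(E_1)\wedge\Delta_\mu(E_2)\models\Delta_\mu(E_1\sqcup E_2)$ |
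| (IC6) | If $\Delta_\mu(E_1)\wedge\Delta_\mu(E_2)$ is consistent, it is entailed by $\Delta_\mu(E_1\sqcup E_2)$ |
| (IC7) | $\Delta_{\mu_1}(E)\wedge\mu_2\models\Delta_{\mu_1\wedge\mu_2}(E)$ |
| (IC8) | If $\Delta_{\mu_1}(E)\wedge\mu_2$ is consistent, then $\Delta_{\mu_1\wedge\mu_2}(E)\models\Delta_{\mu_1}(E)$ |

Here $E_1\equiv E_2$ means that the two profiles have the same multiset of sets of models. We call an operator *rational* if it satisfies (IC0)–(IC3) and (IC5)–(IC8) on $\mathcal L_{\rm HK}$. Thus every operator satisfying all nine postulates on $\mathcal L$, on $\mathcal L_{\rm Horn}$ or on $\mathcal L_{\rm Krom}$ is rational.

A *pseudo-distance* is a symmetric non-negative function $d$ on pairs of interpretations that vanishes exactly on equal pairs. Put $d(\omega,K)=\min_{\omega'\models K}d(\omega,\omega')$. The operator $\Delta^{d,\Sigma}$ selects the models of $\mu$ that minimize $\sum_{K\in E}d(\omega,K)$. The operator $\Delta^{d,\rm GMax}$ sorts these distances in decreasing order and minimizes the resulting vector lexicographically.

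For every pseudo-distance, both operators satisfy (IC0)–(IC8) on $\mathcal L$. The first is a majority operator and the second an arbitration operator (Konieczny and Pino Pérez 2002). The Hamming distance is denoted by $d_H$.

**Refinements and Tractability.** A *refinement* $\Delta^\star$ of $\Delta$ for $\mathcal L'$ takes inputs from $\mathcal L'$ and returns bases in $\mathcal L'$. Of the four properties required by Creignou et al. (2014), we use only two:

- *consistency*: $\Delta^\star_\mu(E)$ is consistent exactly when $\Delta_\mu(E)$ is;
- *containment*: every formula of $\mathcal L'$ entailed by $\Delta_\mu(E)$ is entailed by $\Delta^\star_\mu(E)$.

An operator whose results are in $\mathcal L'$ is a refinement of itself. The input of an algorithm lists the alphabet, the constraint and all bases, with repetitions.

**Definition 1.** An operator $\Delta$ is *weakly tractable* if there is a polynomial-time algorithm that takes a profile $E$ and a consistent $\mu$ from $\mathcal L_{\rm HK}$, together with an atom $x$, and accepts if $\Delta_\mu(E)\models x$ and rejects if $\Delta_\mu(E)\models\neg x$. In other cases its answer is arbitrary.

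An operator is weakly tractable if inference of atoms from its result is polynomial, or if one model of its result can be found in polynomial time. By consistency and containment, it is also weakly tractable if some refinement for Horn or Krom can be computed in polynomial time.

**Two External Results.** Let $\alpha(G)$ be the largest size of an independent set in a graph $G$.

**Fact 1** (Håstad 1999; Zuckerman 2007). *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish graphs on $m$ vertices with $\alpha(G)\ge m^{1-\varepsilon}$ from those with $\alpha(G)\le m^{\varepsilon}$.*

A *$p$-random subset* contains each element independently with probability $p$. A family of sets is *increasing* if it is closed under supersets.

**Fact 2** (Park and Pham 2024, Theorem 1.1). *There is a constant $C$ with the following property. Let $n\ge2$, let $|X|\le n$, and let $\mathcal U\subseteq2^X$ be increasing. Suppose that a $p$-random subset of $X$ belongs to $\mathcal U$ with probability less than $1/2$. Then there is a family $\mathcal H\subseteq2^X$ such that every member of $\mathcal U$ contains a member of $\mathcal H$, and*
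$$\sum_{H\in\mathcal H}\Big(\frac{p}{C\ln n}\Big)^{|H|}\le\frac12 .$$

## 3 Majority Thresholds

We begin with an example of how many sources it takes to overrule one.

**Example 1.** Let $K=\{a\}$, $K'=\{\neg a,\neg b,\neg c\}$ and $\mu=(a\leftrightarrow b)\wedge(b\leftrightarrow c)$. For the profile $K'\sqcup K^N$, the Hamming distances are as follows.

| | $K$ | $K'$ | $\Sigma$ | GMax |
|---|---|---|---|---|
| $\emptyset$ | 1 | 0 | $N$ | $(1,\dots,1,0)$ |
| $\{a,b,c\}$ | 0 | 3 | 3 | $(3,0,\dots,0)$ |

Under $\Sigma$, the result entails $K$ as soon as $N\ge4$. Under GMax it never does.

**Definition 2.** The *majority threshold* $N_\Delta(n)$ is the least positive integer $N$ such that
$$\Delta_\mu(K'\sqcup K^N)\models K$$
for all $K,K',\mu$ from $\mathcal L_{\rm HK}$ over $n$ atoms for which $K'$ and $K\wedge\mu$ are each consistent. It is infinite if there is no such integer.

The majority postulate says that for all $E_1,E_2,\mu$ there is an $N$ with $\Delta_\mu(E_1\sqcup E_2^N)\models\Delta_\mu(E_2)$. For a rational operator it implies that the threshold is finite. Indeed, there are finitely many triples $K,K',\mu$ up to equivalence, and by (IC6) further copies of $K$ preserve the conclusion.

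If the non-zero values of $d$ lie in $[1,r]$, then $\Delta^{d,\Sigma}$ has threshold at most $r+1$. The reason is that a model of $K\wedge\mu$ costs at most $r$, while an interpretation violating $K$ costs at least $N$.

In a fragment, the postulates alone need not give a representation by total preorders (Haret et al. 2017). We therefore work with constraints that share one reference model, against which all their other models can be measured.

Take the atoms $y,x_1,\dots,x_n$, and let $z$ be the interpretation in which all atoms are false. For $A\subseteq[n]$ and non-empty $J\subseteq[n]$, put
$$\omega_A=\{y\}\cup\{x_j:j\notin A\},\qquad R_j=\{y\to x_j\},\qquad R_J=\bigsqcup_{j\in J}R_j .$$
Thus $z$ satisfies every $R_j$, and $\omega_A$ violates exactly those with $j\in A$. A constraint is *anchored* if $z$ is one of its models and all its other models satisfy $y$.

**Definition 3.** A *cost system* assigns a positive real $u_j(A)$ to every pair $j\in A\subseteq[n]$. We write
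$$c_J(A)=\sum_{j\in J\cap A}u_j(A).$$

**Proposition 1.** *Let $\Delta$ be rational and let $N=N_\Delta(n+1)$ be finite. There is a cost system with values in $[1/N,N]$ such that the following holds for every non-empty $J\subseteq[n]$ and every anchored $\mu\in\mathcal L_{\rm HK}$: if $\omega_B\models\Delta_{\mu\wedge y}(R_J)$ and $\omega_A\models\mu$, then $c_J(B)\le c_J(A)$.*

*Proof.* For $A\subseteq[n]$, the formula
$$\mu_A=\bigwedge_{j\in A}\neg x_j\wedge\bigwedge_{j\notin A}(x_j\leftrightarrow y)$$
is in $\mathcal L_{\rm HK}$ and has exactly the models $z$ and $\omega_A$. Let $\mathrm{Sel}_A(E)=\mathrm{Mod}(\Delta_{\mu_A}(E))$. By (IC0) and (IC1), this is a non-empty subset of $\{z,\omega_A\}$. By (IC5) and (IC6),
$$\mathrm{Sel}_A(E\sqcup F)=\mathrm{Sel}_A(E)\cap\mathrm{Sel}_A(F)\quad\text{if the intersection is non-empty.}\tag{1}$$
In particular, $\mathrm{Sel}_A(E^h)=\mathrm{Sel}_A(E)$ for all $h\ge1$.

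Let $Y=\{y\}$. By (IC2), $\mathrm{Sel}_A(Y)=\{\omega_A\}$, and $\mathrm{Sel}_A(R_j)=\{z,\omega_A\}$ for $j\notin A$. For $j\in A$, define
$$u_j(A)=\inf\{a/b:\ \mathrm{Sel}_A(Y^a\sqcup R_j^b)=\{\omega_A\}\},$$
where $a$ and $b$ range over the positive integers.

Suppose that $\omega_A\in\mathrm{Sel}_A(Y^a\sqcup R_j^b)$ and $a'/b'>a/b$. Since
$$(Y^{a'}\sqcup R_j^{b'})^b=(Y^a\sqcup R_j^b)^{b'}\sqcup Y^{a'b-ab'},$$
equation (1) gives $\mathrm{Sel}_A(Y^{a'}\sqcup R_j^{b'})=\{\omega_A\}$. Consequently, ratios above $u_j(A)$ select only $\omega_A$, and ratios below it select only $z$. By Definition 2, the ratio $N$ selects only $\omega_A$ and the ratio $1/N$ selects only $z$. Hence $1/N\le u_j(A)\le N$.

Next we claim that, for $E=Y^a\sqcup R_J^b$,
$$\mathrm{Sel}_A(E)=\begin{cases}\{\omega_A\}&\text{if }c_J(A)<a/b,\\ \{z\}&\text{if }c_J(A)>a/b.\end{cases}\tag{2}$$
If $J\cap A=\emptyset$, this follows at once from (1). Otherwise, choose positive rationals $t_j$, for $j\in J\cap A$, with sum $a/b$. Choose them with all $t_j>u_j(A)$ in the first case and all $t_j<u_j(A)$ in the second. Let $h$ be a common denominator. Then $E^h$ is the union of the profiles $Y^{hbt_j}\sqcup R_j^{hb}$ for $j\in J\cap A$ and $R_j^{hb}$ for $j\in J\setminus A$. So (1) gives (2).

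Finally, let $J,\mu,A,B$ be as in the statement, and suppose that $c_J(A)<a/b<c_J(B)$. Put $E=Y^a\sqcup R_J^b$. We have $\mu\wedge\mu_A\equiv\mu_A$ and $\mu\wedge\mu_B\equiv\mu_B$. Therefore (IC7), (IC3) and (2) show that neither $z$ nor $\omega_B$ is a model of $\Delta_\mu(E)$.

As $\mu$ is anchored, $\Delta_\mu(E)\wedge y$ is then consistent. By (IC8), $\omega_B$ is not a model of $\Delta_{\mu\wedge y}(E)$. However, $\omega_B$ is a model of $\Delta_{\mu\wedge y}(R_J)$ by assumption, and of $\Delta_{\mu\wedge y}(Y)$ by (IC2). This contradicts (IC5). ∎

The multiplicities $a$ and $b$ may be huge. They occur only in this proof, and the reduction below uses each base once.

## 4 The Lower Bound

This section proves the main theorem. Table 1 places it beside the constructions of Section 5.

| Condition on the threshold | Horn | Krom |
|---|---|---|
| at most $2^{n^{1/10}}$ for all large $n$ | − | − |
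| $2^{O(n^2)}$ | + | open |
| none | + | + |

*Table 1: Existence of a polynomial-time operator that satisfies (IC0)–(IC8) and stays in the fragment. Negative entries assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

In a general cost system, satisfying one more base need not lower the total cost, because the costs of all remaining violations may rise. The next proposition says that a gain can nevertheless be guaranteed. To obtain it, we require a suitable set $P$ of the rules to hold and charge only for a suitable set $J$.

**Proposition 2.** *For all sufficiently large $n$, and every cost system whose largest value is at most $2^{3n^{1/10}}$ times its smallest, there are disjoint sets $P,J\subseteq[n]$ and a set $V\subseteq J$ with $|V|\ge2n^{1/4}$ that have the following property.*

*For every integer $t\ge1$ and every $I\subseteq V$ with $|I|\ge n^{1/9}t$, there is a set $A\subseteq[n]\setminus P$ with $J\setminus A\subseteq I$ such that*
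$$c_J(A)<c_J(B)\quad\text{for all }B\subseteq[n]\setminus P\text{ with }|J\setminus B|\le t .$$

*Proof.* Rescale the costs so that the smallest is $1$, and put
$$k=n^{2/5},\qquad \lambda=\frac kn,\qquad \ell=3n^{1/10},\qquad \theta=\frac{k}{4\ell},$$
$$\sigma=\frac{\ln(20k)}{\theta},\qquad \rho=\frac1{80k},\qquad q=\frac1{k\ln^3n}.$$
Note that $\sigma=\Theta(n^{-3/10}\ln n)$. All estimates below hold for large $n$, uniformly in the cost system.

For disjoint $P,S\subseteq[n]$ with $S\ne\emptyset$, let
$$g_P(S)=\min\{c_S(A):\ S\subseteq A\subseteq[n]\setminus P\},$$
and put $g_P(\emptyset)=1$. This function is non-decreasing in both $P$ and $S$, and its values lie in $[1,e^\ell]$.

*Step 1: choosing $P$.* We fix coordinates until fixing a few more has little effect, in the spirit of the conditioning argument of Raghavendra and Tan (2012). Let
$$Z(P)=\sum_{S\subseteq[n]\setminus P}\lambda^{|S|}g_P(S)^{-\theta}.$$
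Then $1\le Z(P)\le e^k$. Fix a set $P$ that minimizes $\ln Z(P)+2\lambda|P|$. Comparison with the empty set gives $|P|\le n/2$. Write $\Omega=[n]\setminus P$ and $g=g_P$. By minimality,
$$Z(P\cup W)\ge(1-2\lambda|W|)\,Z(P)\quad\text{for all }W\subseteq\Omega.\tag{3}$$

Define a probability distribution on the subsets of $\Omega$ by $\nu(S)=\lambda^{|S|}g(S)^{-\theta}/Z(P)$. For disjoint $T,X\subseteq\Omega$ we have
$$\nu(T\cup X)=\nu(T)\,\lambda^{|X|}\Big(\frac{g(T)}{g(T\cup X)}\Big)^{\theta}\le\nu(T)\,\lambda^{|X|}.\tag{4}$$

*Step 2: describing the obstructions.* From now on, $W$ is a $\rho$-random subset of $\Omega$. For $T\subseteq\Omega$, let $\tilde g(T)$ be the least real number such that
$$\Pr\big[g_{P\cup(W\setminus T)}(T)\le\tilde g(T)\big]\ge1/n .$$
The family
$$\mathcal U_T=\{X\subseteq\Omega\setminus T:\ g_{P\cup X}(T)>\tilde g(T)\}$$
is increasing. It contains a $\rho$-random subset of $\Omega\setminus T$ with probability at most $1-1/n$.

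Let $h=\lceil\log_2n\rceil+1$. A $(\rho/h)$-random subset belongs to $\mathcal U_T$ with probability less than $1/2$. Otherwise the union of $h$ independent such subsets, which is $p$-random for some $p\le\rho$, would belong to it with probability at least $1-2^{-h}>1-1/n$.

Since $q\le\rho/(hC\ln n)$, Fact 2 gives a family $\mathcal H_T$ of subsets of $\Omega\setminus T$ such that every member of $\mathcal U_T$ contains a member of $\mathcal H_T$, and
$$\sum_{H\in\mathcal H_T}q^{|H|}\le\frac12.\tag{5}$$
In particular, all members of $\mathcal H_T$ are non-empty. Fix such a family for every $T$.

A *chain from $T$* is a possibly empty sequence $H_1,H_2,\dots$ with
$$H_i\in\mathcal H_{T\cup H_1\cup\dots\cup H_{i-1}}\quad\text{for each }i.$$
Its members are pairwise disjoint, and its *size* is the cardinality of their union. By (5) and induction, the sum of $q^{\rm size}$ over all chains from $T$ with $i$ members is at most $2^{-i}$. The sum over all non-empty chains from $T$ is therefore at most $1$.

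Call a non-empty set $I\subseteq\Omega\setminus T$ *blocked at $T$* if it contains the union of a chain from $T$ of size at least $3|I|/4$. Such a set consists of a chain of some size $s\ge1$ and at most $s/3$ further elements. We have
$$\sum_{i\le s/3}\binom ni\lambda^i\le e\,k^{s/3}\qquad\text{and}\qquad \frac{\lambda k^{1/3}}q=n^{-1/15}\ln^3n=o(1).$$
Summing over the non-empty chains from $T$, with $s$ denoting the size, we obtain
$$\sum_{I\text{ blocked at }T}\lambda^{|I|}\ \le\ e\sum_{\text{chains}}q^{s}\Big(\frac{\lambda k^{1/3}}q\Big)^{s}\ \le\ e\,n^{-1/15}\ln^3n.\tag{6}$$

*Step 3: choosing $J$.* Call $W$ *harmless for $S$* if $W\cap S=\emptyset$ and $g_{P\cup W}(S)\le e^\sigma g(S)$. We show that a set $S$ drawn from $\nu$ has all of the following properties with positive probability:

- (a) $2\le|S|\le10k$;
- (b) $g(S\setminus X)\ge e^{-\sigma|X|}g(S)$ for all $X\subseteq S$;
- (c) no set $I\subseteq S$ is blocked at $S\setminus I$;
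- (d) $W$ is harmless for $S$ with probability at least $1/2$.

For (a), equation (4) shows that each element belongs to $S$ with probability at most $\lambda$. By Markov's inequality, $|S|>10k$ has probability at most $1/10$. Moreover,
$$Z(P)\ge(1+\lambda)^{n/2}e^{-\theta\ell}\ge e^{k/3-k/4}.$$
Hence $|S|\le1$ has probability at most $(1+k)e^{-k/12}=o(1)$.

If (b) fails, then $S$ is a disjoint union $T\cup X$ with $X\ne\emptyset$ and $g(T)/g(S)<e^{-\sigma|X|}$. By (4), this has probability at most
$$\sum_T\nu(T)\sum_{X\ne\emptyset}(\lambda e^{-\theta\sigma})^{|X|}\le\Big(1+\frac1{20n}\Big)^n-1<\frac1{10}.$$

By (4) and (6), property (c) fails with probability at most
$$\sum_T\nu(T)\sum_{I\text{ blocked at }T}\lambda^{|I|}=o(1).$$

For (d), first fix $W$, and let $\delta(W)$ be the $\nu$-probability that $W$ is not harmless for $S$. Since $e^{-\theta\sigma}\le1/2$,
$$\frac{Z(P\cup W)}{Z(P)}=\sum_{S\cap W=\emptyset}\nu(S)\Big(\frac{g(S)}{g_{P\cup W}(S)}\Big)^\theta\le1-\frac{\delta(W)}2 .$$
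With (3), this gives $\delta(W)\le4\lambda|W|$. The expectation of $\delta(W)$ is thus at most $4\lambda\rho n=1/20$. Exchanging the two expectations and applying Markov's inequality, we see that (d) fails with probability at most $1/10$.

The total failure probability is at most $3/10+o(1)$. Fix a set $J$ with properties (a)–(d), and put $\gamma=g(J)$.

*Step 4: choosing $V$.* For each $W$ that is harmless for $J$, fix a set $A_W$ attaining the minimum $g_{P\cup W}(J)$. For $j\in J$, put $\xi_j=u_j(A_W)/\gamma$. Then
$$1\le\sum_{j\in J}\xi_j\le e^\sigma .$$
The set $J\setminus\{j\}$ is non-empty by (a), and $A_W$ is a candidate for the minimum $g(J\setminus\{j\})$. So (b) gives $\sum_{i\in J\setminus\{j\}}\xi_i\ge e^{-\sigma}$. Therefore
$$\xi_j\le e^\sigma-e^{-\sigma}\le3\sigma .$$

Let $\bar\xi_j$ be the expectation of $\xi_j$ given that $W$ is harmless. By (a), the indices with $\bar\xi_j<1/(20k)$ contribute at most $1/2$ to $\sum_j\bar\xi_j\ge1$. Hence at least $1/(6\sigma)$ indices satisfy $\bar\xi_j\ge1/(20k)$. This number exceeds $\lceil2n^{1/4}\rceil$. Let $V$ consist of exactly $\lceil2n^{1/4}\rceil$ of these indices, so that $V\ne J$.

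We claim that every non-empty $Q\subseteq V$ satisfies
$$\tilde g(J\setminus Q)\le\gamma\Big(e^\sigma-\frac{|Q|}{40k}\Big).\tag{7}$$
Given that $W$ is harmless, the sum $\sum_{j\in Q}\xi_j$ is at most $2$ and has expectation at least $|Q|/(20k)$. It is therefore at least $|Q|/(40k)$ with conditional probability at least $1/(80k)$.

By (d), with probability at least $1/(160k)\ge1/n$, the set $W$ is harmless and this inequality holds. For each such $W$, the set $A_W$ shows that $g_{P\cup W}(J\setminus Q)$ is at most the right-hand side of (7). This proves the claim.

*Step 5: the comparison.* Let $t$ and $I$ be as in the statement. Take a longest chain from $J\setminus I$ whose union is contained in $I$. Let $Q$ be the part of $I$ outside this union, and put $T=J\setminus Q$. By (c), $|Q|>|I|/4$.

The chain cannot be extended within $I$, so $Q$ contains no member of $\mathcal H_T$. Hence $Q\notin\mathcal U_T$, which means that $g_{P\cup Q}(T)\le\tilde g(T)$. Let $A$ attain the minimum $g_{P\cup Q}(T)$. Then $A\cap P=\emptyset$ and $J\setminus A=Q\subseteq I$. By (7),
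$$c_J(A)=c_T(A)\le\gamma\Big(1+2\sigma-\frac{|I|}{160k}\Big).$$

Now let $B\subseteq\Omega$ with $|J\setminus B|\le t$. As $t\le|V|<|J|$, the set $J\cap B$ is non-empty. By (b),
$$c_J(B)\ge g(J\cap B)\ge\gamma(1-\sigma t).$$
Finally, $480k\sigma=O(n^{1/10}\ln n)$ is smaller than $n^{1/9}$. Thus $|I|/(160k)>3\sigma t\ge\sigma(t+2)$, and $c_J(A)<c_J(B)$. ∎

We can now combine the two propositions.

**Theorem 1.** *Let $\Delta$ satisfy (IC0)–(IC3) and (IC5)–(IC8) on $\mathcal L_{\rm HK}$, and suppose that $N_\Delta(n)\le2^{n^{1/10}}$ for all sufficiently large $n$. If $\Delta$ is weakly tractable, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no refinement of $\Delta$ for Horn or Krom is computable in polynomial time, and no polynomial-time algorithm always finds a model of $\Delta_\mu(E)$ for consistent $\mu$.*

*Proof.* We give polynomial-size circuits for the problem of Fact 1 with $\varepsilon=1/20$. Let the number $m$ of vertices be large, and put $n=m^4$. Take the cost system of Proposition 1. The ratio of any two of its values is at most $N_\Delta(n+1)^2\le2^{3n^{1/10}}$. Proposition 2 therefore provides $P$, $J$ and $V$, with $|V|\ge2m$.

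Put $t=\lceil m^{1/20}\rceil$ and $\Gamma=\lceil n^{1/9}\rceil$. Since $8/9+1/20<19/20$, we have $\Gamma^2t\le m^{19/20}$ for large $m$. Choose disjoint sets $V_0,V_1\subseteq V$ with $|V_0|=\Gamma t$ and $|V_1|=m$.

Apply Proposition 2 to $I=V_0$ and $t$. Call the resulting set $A_0$, and put $Q=J\setminus A_0\subseteq V_0$. We have $|Q|>t$, since otherwise $A_0$ would be cheaper than itself. Fix $w\in Q$. All these choices depend only on $m$ and $\Delta$, so $P,J,V_1,Q,w$ can be supplied as advice of polynomial length.

Given a graph $G$, identify its vertex set with $V_1$. Let $\mu_G\in\mathcal L_{\rm HK}$ be the conjunction of
$$\begin{array}{ll}
x_i\to y&(i\in[n]),\\
y\to x_i&(i\in P),\\
\neg x_j&(j\in J\setminus(V_1\cup Q)),\\
x_j\leftrightarrow x_w&(j\in Q),\\
\neg x_v\vee\neg x_w&(v\in V_1),\\
\neg x_v\vee\neg x_{v'}&(vv'\text{ an edge of }G).
\end{array}$$
This constraint is anchored. Its models other than $z$ are the $\omega_A$ such that $A\cap P=\emptyset$ and one of the following holds:

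- $x_w$ is true and $J\setminus A=Q$;
- $x_w$ is false and $J\setminus A$ is an independent set of $G$.

In particular, $\omega_{A_0}$ is a model of the first kind, so $\mu_G\wedge y$ is consistent. By Proposition 1, every model of $\Delta_{\mu_G\wedge y}(R_J)$ minimizes $c_J$ among the models of $\mu_G\wedge y$.

Suppose that $\alpha(G)\le m^{1/20}$. Every model $\omega_B$ of the second kind then has $|J\setminus B|\le t$, and so $c_J(A_0)<c_J(B)$. Hence $\Delta_{\mu_G\wedge y}(R_J)\models x_w$.

Suppose instead that $\alpha(G)\ge m^{19/20}$. Take an independent set $I$ with $|I|\ge\Gamma^2t$, and apply Proposition 2 with $\Gamma t$ in place of $t$. This gives a model of the second kind. Because $|Q|\le\Gamma t$, it is cheaper than every model of the first kind. Hence $\Delta_{\mu_G\wedge y}(R_J)\models\neg x_w$.

One call to the algorithm of Definition 1 distinguishes the two cases. Thus $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

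**Remark 1.** The profile in this proof consists of at most $n$ single rules and does not depend on the graph. The conclusion therefore also holds if the profile may first be compiled, at unlimited cost, into a data structure of polynomial size.

The first consequence is that changing the distance does not help, even if the new distance violates the triangle inequality or treats the atoms unequally.

**Corollary 1.** *Let $d$ be a pseudo-distance whose non-zero values over $n$ atoms lie in $[1,2^{n^{1/10}}-1]$ for all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no refinement of $\Delta^{d,\Sigma}$ for Horn or Krom is computable in polynomial time.*

*Proof.* The operator is rational, and its threshold is at most $2^{n^{1/10}}$ for all large $n$. ∎

The second consequence concerns operators that merely stay close to the Hamming sum. Say that $\Delta$ *has ratio* $r(n)$ if the following holds for all inputs from $\mathcal L_{\rm HK}$ over $n$ atoms: at every model $\omega$ of $\Delta_\mu(E)$, the sum $\sum_{K\in E}d_H(\omega,K)$ is at most $r(n)$ times its minimum over the models of $\mu$.

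**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no rational and weakly tractable operator has ratio $2^{n^{1/11}}$ for all large $n$.*

*Proof.* For the profile $K'\sqcup K^N$, a model of $K\wedge\mu$ has total distance at most $n$. An interpretation violating $K$ has total distance at least $N$. Ratio $r(n)$ therefore implies $N_\Delta(n)\le n\,r(n)+1$, and Theorem 1 applies. ∎

**Remark 2.** Without the postulates, ratio $2$ is achievable on $\mathcal L_{\rm HK}$ by standard linear-programming rounding (cf. Khanna et al. 2001). Take one copy of the atoms for $\mu$ and one for each base, all ranging over $[0,1]$. Let unit clauses fix values, and replace $x\to x'$ by $x\le x'$ and $\neg x\vee\neg x'$ by $x+x'\le1$. Minimize the sum of the absolute differences between the copy for $\mu$ and the other copies.

Now make an atom true if its value exceeds a common cut-off, chosen uniformly in $[1/2,1)$. All clauses are satisfied, and the expected cost is at most twice the optimum. Trying all relevant cut-offs makes the algorithm deterministic. The gap in Corollary 2 is thus caused by the postulates.

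**Remark 3.** If the clauses $\neg x\vee\neg x'$ are forbidden, the cut-off can be chosen in $[0,1)$, and the same algorithm finds an optimal model. So these clauses cannot be omitted from Theorem 1.

On the other hand, consider a characterizable fragment in the sense of Creignou et al. (2014), given by closure under a symmetric Boolean function $\beta$ with $\beta(x,\dots,x)=x$. If the fragment expresses $x\to x'$, then $\beta$ is monotone, and hence a threshold function. It preserves $\neg x\vee\neg x'$ if its threshold exceeds half its arity, and $x\vee x'$ otherwise. The fragment therefore expresses either $\mathcal L_{\rm HK}$ or its image under negating all atoms. Theorem 1 or its mirror image thus applies to every such fragment, provided that these clauses can be translated into it efficiently.

## 5 Tractable Operators

We now show that the hypothesis on the threshold cannot be removed. The operators below are distance-based, so they satisfy (IC0)–(IC8). If $\mu$ is inconsistent, or if $\bigwedge E\wedge\mu$ is consistent, their result is $\bigwedge E\wedge\mu$. We exclude these two cases in the proofs.

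**Proposition 3.** *Over $n$ atoms, and for $\omega\ne\omega'$, let*
$$d(\omega,\omega')=|\omega|+|\omega'|\qquad\text{and}\qquad d'(\omega,\omega')=2^{\,n\,d(\omega,\omega')}.$$
*On Horn inputs, the results of $\Delta^{d,\rm GMax}$ and $\Delta^{d',\Sigma}$ are equivalent to Horn formulas computable in polynomial time. The threshold of $\Delta^{d',\Sigma}$ is at most $2^{2n^2}+1$.*

*Proof.* Let $m_K$ be the cardinality of the least model of the Horn base $K$. If $\omega\not\models K$, then $d(\omega,K)=|\omega|+m_K$. For $0\le t\le n$, let $\omega_t$ be the least model of
$$\mu\wedge\bigwedge\{K\in E:m_K>t\},$$
whenever this formula is consistent. The interpretations $\omega_t$ are totally ordered by inclusion.

Let $\omega$ be selected by GMax, and let $t$ be the largest $m_K$ among the bases that it violates. Then $\omega_t\subseteq\omega$. The largest distance from $\omega$ to a base is $|\omega|+t$, while that from $\omega_t$ is at most $|\omega_t|+t$. Hence $\omega=\omega_t$.

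The result is therefore found by comparing at most $n+1$ candidates. Being totally ordered by inclusion, it is defined by the literals and implications that it satisfies.

Put $M=2^n$. If $E$ has fewer than $M$ bases, comparing sums of $d'$-distances is the same as comparing sorted vectors of $d$-distances. The two operators then agree.

Otherwise the input has length at least $2^n$, and exhaustive search takes polynomial time. This includes listing all Horn clauses satisfied by the optimal interpretations. It remains to show that these interpretations are closed under intersection.

The cost of $\omega$ is $M^{|\omega|}F(\omega)$, where $F(\omega)$ is the sum of $M^{m_K}$ over the bases violated by $\omega$. As the bases are Horn,
$$F(\omega\cap\omega')\le F(\omega)+F(\omega').$$
If $\omega$ and $\omega'$ are incomparable and have optimal cost $c$, then $\omega\cap\omega'$ is a model of $\mu$ of cost at most $2c/M\le c$. This proves closure.

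The bound on the threshold holds because the non-zero values of $d'$ lie in $[1,2^{2n^2}]$. ∎

Krom formulas need not have least models, so here we use prefixes of bit-vectors instead. Number the binary strings of length less than $n$ by $\mathrm{rk}=1,2,\dots$, taking longer strings first and strings of equal length in lexicographic order. Let $\mathrm{val}(\omega)<2^n$ be the integer with binary expansion $\omega$.

**Proposition 4.** *For $\omega\ne\omega'$ with longest common prefix $\pi$, let*
$$d(\omega,\omega')=2^{n+1}\mathrm{rk}(\pi)+\mathrm{val}(\omega)+\mathrm{val}(\omega').$$
*On Krom inputs, the result of $\Delta^{d,\rm GMax}$ is equivalent to a Krom formula computable in polynomial time.*

*Proof.* For $\omega\not\models K$, let $\pi_K(\omega)$ be the longest prefix of $\omega$ that extends to a model of $K$. Then
$$d(\omega,K)=2^{n+1}\mathrm{rk}(\pi_K(\omega))+\mathrm{val}(\omega)+\min\{\mathrm{val}(\omega'):\omega'\models K,\ \omega'\text{ extends }\pi_K(\omega)\}.$$
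This value can be computed with polynomially many 2-SAT tests.

Call a string *shared* if it extends to a model of $\mu$ and, separately, to a model of each base. The empty string is shared, and no string of length $n$ is. Let $\pi$ be the shared string of least rank. It too can be found by 2-SAT tests: for each length, give every base its own copy of the atoms beyond that length, and search bit by bit.

For $\omega\models\mu$, the largest distance from $\omega$ to a base is $2^{n+1}$ times the rank of its longest shared prefix, plus a term smaller than $2^{n+1}$. Hence every optimal interpretation extends $\pi$.

Fix a bit $b$ such that some model of $\mu$ extends $\pi b$. For each such model $\omega$, the largest distance is attained among the bases with no model extending $\pi b$. It equals $\mathrm{val}(\omega)$ plus a quantity independent of $\omega$. So only the model of $\mu$ of least value extending $\pi b$ can be optimal.

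This leaves at most two candidates, which we compare directly. A set of at most two interpretations is closed under majority, and is therefore defined by the Krom clauses that it satisfies. ∎

## 6 Conclusion

We have studied whether the tractability of Horn and Krom reasoning can be carried over to rational merging. It can for suitably chosen arbitration operators. However, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every rational operator with a polynomial-time refinement has, for infinitely many $n$, an instance in which $\lfloor 2^{n^{1/10}}\rfloor$ agreeing sources fail to outvote a single one. The hardness known for the Hamming sum is thus a consequence of the postulates together with a very weak respect for majorities.

Several questions remain open. For Horn, the exponent $1/10$ has not been optimized, and there is a gap to the upper bound $2^{O(n^2)}$. For Krom, we do not know whether any tractable rational operator has threshold $2^{n^{O(1)}}$. Finally, our reduction uses implications and negative clauses, so it does not cover the affine fragment.
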